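\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathpazo}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.5pt,topsep=2pt}
\usepackage[colorlinks=true]{hyperref}
\let\leq\leqslant
\let\geq\geqslant

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{openprob}{Open Problem}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\SP}{\mathbb S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\CVF}{\Gamma_0(\HH)}
\newcommand{\eps}{\varepsilon}
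\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\sffamily On Unique Minimizers without Strict Convexity:\\
the Ewald--Larman--Rogers Theorem in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how much uniqueness of constrained minimizers follows from convexity alone in a separable Hilbert space. For every proper, lsc, and convex function, almost every tilt and almost every finite system of linear constraints give at most one minimizer, for all right-hand sides at once. A corresponding result holds for paramonotone operators which are maximally monotone, and rests on an extension of the Ewald--Larman--Rogers theorem to monotone operators. In contrast, there is a smooth convex function for which uniqueness fails for every tilt and every nonzero closed subspace of infinite codimension. There is also a norm, arbitrarily close to the Hilbert norm, whose unit sphere contains a segment of a fixed length in every direction and whose nonzero Chebyshev subspaces all have finite codimension. The construction uses the distortion theorem of Odell and Schlumprecht, and its conclusion implies in turn that Hilbert space is distortable.
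\end{abstract}

\section{Introduction}

In what follows, $\HH$ is a separable real Hilbert space with inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. Bauschke, Luo, and Wang \cite{BLW} recently gave a systematic account of the conditions under which all tilts $f-\scal{u}{\cdot}$ of a convex function have at most one minimizer. The right condition is almost strict convexity, and its counterpart for a paramonotone operator is strict monotonicity \cite[Theorems 3.3, 6.6, and 7.3]{BLW}. Many functions used in optimization, polyhedral norms among them, fail this condition. We ask what is left of uniqueness when no strictness is assumed.

For a single problem the answer is classical: a monotone operator is multivalued only on a small set \cite{vesely,zajicek78}, so almost every tilt has at most one minimizer. We consider the family of problems
\begin{equation}\label{e:P}
\text{minimize } f(x)-\scal{u}{x}\quad\text{subject to } x\in b+Y,
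\end{equation}
where $Y$ is a closed subspace, and we want uniqueness for \emph{every} $b\in\HH$. The classical result does not give this, because its exceptional set depends on $b$. The operator version of \eqref{e:P} is
\begin{equation}\label{e:VI}
\text{find } x\in b+Y \quad\text{such that } Ax\cap(u+Y^\perp)\neq\varnothing.
\end{equation}
When $f$ is a norm and $u=0$, unique solvability of \eqref{e:P} for all $b$ means that $Y$ is a \emph{Chebyshev subspace}: each point has exactly one nearest point in $Y$.

For convex functions on $\RR^n$ the question is well understood. Klee \cite{klee} asked whether the boundary of a convex body can contain segments in all directions. Ewald, Larman, and Rogers \cite{ELR} proved that it cannot: the directions of such segments have $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. Zalgaller \cite{zalgaller} treated subspaces of every dimension, and it follows that almost every subspace of a finite-dimensional normed space is Chebyshev; see also \cite{PZ} and \cite[Section 2.3]{schneider}. In infinite dimensions, $L^1[0,1]$ has no nontrivial Chebyshev subspace of finite dimension or codimension \cite{phelps,singer}. That space is not reflexive, and it says nothing about convex functions on $\HH$.

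Our main result settles the Hilbert space case.

\begin{theorem}\label{t:main}
Let $\HH$ be infinite-dimensional and let $m\in\{1,2,\ldots\}\cup\{\infty\}$. Then the following are equivalent:
\begin{enumerate}
\item\label{i:fin} $m$ is finite.
\item\label{i:op} For every paramonotone and maximally monotone operator $A$, there are $u\in\HH$ and a closed subspace $Y\neq\{0\}$ of codimension $m$ such that \eqref{e:VI} has at most one solution for every $b$.
\item\label{i:fun} For every proper, lsc, and convex function $f$, there are $u\in\HH$ and a closed subspace $Y\neq\{0\}$ of codimension $m$ such that \eqref{e:P} has at most one solution for every $b$.
\item\label{i:norm} Every equivalent norm on $\HH$ has a nonzero Chebyshev subspace of codimension $m$.
\end{enumerate}
\end{theorem}

More is true on both sides. If $m$ is finite, then almost every choice of the data works. If $m=\infty$, then a single function defeats all pairs $(u,Y)$, and for a suitable $b$ the solutions have an affine hull that is dense in $b+Y$. Lines have infinite codimension, so the answer to Klee's question is reversed in $\HH$. We know of no earlier reflexive space without finite-dimensional Chebyshev subspaces other than $\{0\}$, and of no earlier version of the Ewald--Larman--Rogers theorem for operators without a potential.

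Section~\ref{s:Rn} proves that version in $\RR^n$, by a self-contained counting argument. Sections~\ref{s:para} and \ref{s:finite} treat finitely many constraints, first for paramonotone operators and then for convex functions. Section~\ref{s:infinite} contains the construction for infinitely many constraints. In Section~\ref{s:duality} we pass to best approximation and Hahn--Banach extensions, and we prove Theorem~\ref{t:main}. Section~\ref{s:open} explains the role of distortion and poses an open problem.

\subsection{Convex functions and monotone operators}

We write $\CVF$ for the proper, lsc, and convex functions on $\HH$. A solution of \eqref{e:P} is always required to lie in $\dom f$.

\begin{definition}[\cite{CIZ}]
A monotone operator $A:\HH\to2^{\HH}$ is \emph{paramonotone} if, whenever $v_0\in Ax_0$, $v_1\in Ax_1$, and $\scal{x_0-x_1}{v_0-v_1}=0$, we have $v_0\in Ax_1$ and $v_1\in Ax_0$.
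\end{definition}

\begin{fact}[{\cite[Chapters 16, 20, and 22]{BC}}]\label{f:basic}
Let $A$ be maximally monotone. Then $A^{-1}$ has convex values, and $v\in Ax$ whenever $v_n\in Ax_n$, $x_n\rightharpoonup x$, and $v_n\to v$. If $f\in\CVF$, then $\partial f$ is paramonotone and maximally monotone, and $\partial f^*=(\partial f)^{-1}$.
\end{fact}

\begin{definition}
A subset of $\HH^k$ is \emph{negligible} if it is contained in an $F_\sigma$ set that is $\gamma^{\otimes k}$-null for every nondegenerate centered Gaussian measure $\gamma$ on $\HH$. ``Almost every'' means outside a negligible set.
\end{definition}

These measures have full support, so negligible sets are meagre. In finite dimensions they are Lebesgue null. Negligibility is preserved by countable unions, by permuting the factors, and by changing the sign of a factor.

\subsection{Notations}

The closed unit ball and the unit sphere of the space at hand are $\BB$ and $\SP$, and $\NN=\{1,2,\ldots\}$. For any $E\subseteq\HH$, the set $E^\perp$ consists of the vectors orthogonal to all points of $E$. The normal cone mapping of a closed convex set $C$ is $N_C$. Lebesgue measure on $\RR^m$ is $\mu$, and $\#P$ is the cardinality of a finite set $P$. Given $a=(a_1,\ldots,a_m)\in\HH^m$, we put
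$$L_a:\HH\to\RR^m:x\mapsto(\scal{a_i}{x})_{i=1}^m,\qquad Y_a:=\ker L_a .$$
Thus $L_a^*\beta=\sum_i\beta_ia_i$ and $Y_a^\perp=\spa\{a_1,\ldots,a_m\}$.

\section{Monotone operators on $\RR^n$}\label{s:Rn}

We write $\RR^n=\RR^m\times\RR$. A pair $(T,c)\in\RR^m\times\RR$ represents the hyperplane $\{(\beta,c+\scal{T}{\beta})\mid\beta\in\RR^m\}$, which has normal $(-T,1)$.

\begin{definition}
For $M:\RR^m\times\RR\to2^{\RR^m\times\RR}$, let $\cT(M)$ be the set of pairs $(T,c)$ such that, for some $\beta\in\RR^m$, the set $M(\beta,c+\scal{T}{\beta})$ contains two distinct points whose difference is a multiple of $(-T,1)$.
\end{definition}

\begin{theorem}\label{t:ELR}
Let $m\geq0$ and let $M:\RR^m\times\RR\to2^{\RR^m\times\RR}$ be monotone with convex values. Then $\cT(M)$ has Hausdorff dimension at most $m$. In particular, it is Lebesgue null in $\RR^{m+1}$.
\end{theorem}

The proof requires some notation and two lemmas. Let $m\geq1$ and $R\geq 1$, and let $M$ be monotone. For $z=(v,x)\in\RR^{m+1}\times\RR^{m+1}$ put $Q(z):=\scal{v}{x}$, so that $Q(z-z')\geq0$ for $z,z'\in\gra M$. Given $p=(\beta_p,\xi_p,T_p,c_p)\in(\RR^m)^3\times\RR$, set
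$$\ell_p:=c_p+\scal{T_p}{\cdot},\qquad
z_p^\pm:=\big((\beta_p,\ell_p(\beta_p)),\,(\xi_p\mp T_p,\pm1)\big).$$
We call $p$ a \emph{jump} if its four entries have norm at most $R$ and $z_p^+,z_p^-\in\gra M$. For jumps $p,p'$, let $d(p,p')$ be the largest of the four nonnegative numbers $Q(z_p^\pm-z_{p'}^\pm)$, the two signs being independent. Note that $d(p,p)=0$. A set of jumps is a \emph{$\delta$-cluster} if $d(p,p')\leq\delta$ for all its members $p,p'$. Finally, for jumps $p_0,\ldots,p_m$, not necessarily distinct, define the parallelotope
$$\Pi(p_0,\ldots,p_m):=\sum_{i=1}^m[-1,1]\,(T_{p_i}-T_{p_0})\subseteq\RR^m .$$
An \emph{$\eps$-cube} is a translate of $\left[0,\eps\right[^{m+1}$ by a vector in $\eps\mathbb Z^{m+1}$.

\begin{lemma}\label{l:count}
Let $0<\eps\leq\delta$, and let $P$ be a finite $\delta$-cluster such that the points $(T_p,c_p)$, $p\in P$, lie in distinct $\eps$-cubes. Then for every $p_0\in P$ there are $p_1,\ldots,p_m\in P$ such that
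$$\#P\leq C_1\,\delta\,\eps^{-m-1}\,\mu\big(\Pi(p_0,\ldots,p_m)+\eps\BB\big),$$
where $C_1$ depends only on $m$ and $R$.
\end{lemma}

\begin{proof}
Among the vectors $T_p-T_{p_0}$, $p\in P$, choose a basis of their span whose parallelotope has the largest volume. Let $p_1,\ldots,p_m$ be the corresponding jumps, completed by copies of $p_0$. By Cramer's rule, $T_p\in T_{p_0}+\Pi$ for all $p\in P$, where $\Pi:=\Pi(p_0,\ldots,p_m)$. Next, for $p\in P$,
$$Q(z_{p_0}^+-z_p^-)-Q(z_{p_0}^+-z_p^+)=2\big(\ell_{p_0}(\beta_{p_0})-\ell_p(\beta_{p_0})\big),$$
and both values of $Q$ lie in $[0,\delta]$. Hence the $\eps$-cubes that contain the points $(T_p,c_p)$ are all contained in the set of $(T,c)$ with
$$T\in T_{p_0}+\sqrt m\,(\Pi+\eps\BB),\qquad
\big|c+\scal{T}{\beta_{p_0}}-\ell_{p_0}(\beta_{p_0})\big|\leq\tfrac{\delta}{2}+(1+\sqrt m\,R)\eps .$$
This set has volume at most $m^{m/2}(3+2\sqrt m\,R)\,\delta\,\mu(\Pi+\eps\BB)$, while the cubes have total volume $\eps^{m+1}\#P$.
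\end{proof}

Put $\kappa:=1/(2m(m+1))$ and $\Lambda:=16(m+1)^2(R+1)$, and define
$$K_\eps(p_0,\ldots,p_m):=\frac1{m+1}\sum_{i=0}^m\xi_{p_i}+\kappa\big(\Pi(p_0,\ldots,p_m)+\eps\BB\big).$$

\begin{lemma}\label{l:meet}
Let $0<\eps\leq\delta$, and let $\{p_0,\ldots,p_m\}$ and $\{p_0',\ldots,p_m'\}$ be $\delta$-clusters. If $K_\eps(p_0,\ldots,p_m)$ meets $K_\eps(p_0',\ldots,p_m')$, then $d(p_0,p_0')\leq\Lambda\delta$.
\end{lemma}

\begin{proof}
Take $t_1,\ldots,t_m$ with $|t_i|\leq1/(2m)$ and put $t_0:=-(t_1+\cdots+t_m)$. Give $z_{p_i}^\pm$ the weight $(1\pm t_i)/(2m+2)$. These weights add up to $1$, and each is at least $1/(4m+4)$. The barycenter has the form $((\beta,s),(\xi,0))$, where $\|\beta\|\leq R$ and
$$\xi=\frac1{m+1}\sum_{i=0}^m\xi_{p_i}-\frac1{m+1}\sum_{i=1}^mt_i(T_{p_i}-T_{p_0}).$$
As $t_1,\ldots,t_m$ vary, $\xi+\kappa\eps\BB$ sweeps out $K_\eps(p_0,\ldots,p_m)$. The same applies to the second cluster.

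By the assumption, we can therefore choose weighted families $(\lambda_k,z_k)$ and $(\lambda'_l,z'_l)$ of this kind whose barycenters $\bar z,\bar z'$ satisfy $\|\xi-\xi'\|\leq2\kappa\eps\leq\eps/2$. The last coordinates of $\bar z$ and $\bar z'$ vanish, so
$$Q(\bar z-\bar z')=\scal{\beta-\beta'}{\xi-\xi'}\leq R\eps.$$
Since $Q$ is a quadratic form,
\begin{align*}
\sum_{k,l}\lambda_k\lambda'_l\,Q(z_k-z'_l)
&=Q(\bar z-\bar z')+\tfrac12\sum_{k,l}\lambda_k\lambda_l\,Q(z_k-z_l)+\tfrac12\sum_{k,l}\lambda'_k\lambda'_l\,Q(z'_k-z'_l)\\
&\leq R\eps+\delta .
\end{align*}
Every term on the left is nonnegative by monotonicity. Thus $Q(z_k-z_l')\leq(4m+4)^2(R+1)\delta$ for all $k,l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ELR}]
If $m=0$, then $\cT(M)$ is the set where a monotone operator on $\RR$ is multivalued, which is countable. Let $m\geq1$ and $(T,c)\in\cT(M)$. Some value of $M$ on the hyperplane contains a segment parallel to $(-T,1)$. It thus contains two points of that segment with last coordinates $h\pm\tau$, where $h$ and $\tau>0$ are rational. Hence $(T,c)=(T_p,c_p)$ for a jump $p$ of the monotone operator $\tau^{-1}(M-(0,h))$ and some $R\in\NN$. There are countably many triples $(h,\tau,R)$. It therefore suffices to show, for every monotone $M$ and every $R$, that the bounded set $D:=\{(T_p,c_p)\mid p\text{ is a jump}\}$ has upper box dimension at most $m$.

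Fix $J\in\NN$ and $\eps\in\left]0,1\right]$. For each $\eps$-cube that meets $D$, choose one jump $p$ with $(T_p,c_p)$ in that cube, and let $F$ be the set of chosen jumps. Constants below depend only on $m$, $R$, and $J$.

For $0\leq j\leq J$ put $\delta_j:=\Lambda^j\eps$. For $p\in F$ define
$$V_j(p):=\max\mu\big(\Pi(p,p_1,\ldots,p_m)+\eps\BB\big),$$
the maximum being over $p_1,\ldots,p_m\in F$ such that $\{p,p_1,\ldots,p_m\}$ is a $\delta_j$-cluster. We have $\mu(\eps\BB)\leq V_j(p)\leq\mu((2mR+1)\BB)$. Consequently $F=F_0\cup\cdots\cup F_{J-1}$, where
$$F_j:=\{p\in F\mid V_{j+1}(p)\leq\theta V_j(p)\},\qquad \theta:=\big((2mR+1)/\eps\big)^{m/J}.$$

Fix $j<J$. For $p\in F_j$, choose $p_1,\ldots,p_m$ that attain $V_j(p)$, and put $K_p:=K_\eps(p,p_1,\ldots,p_m)$. Then $\mu(K_p)=\kappa^mV_j(p)>0$ and $K_p\subseteq(2R+1)\BB$. For $\sigma\in\RR^m$, the set
$$P_\sigma:=\{p\in F_j\mid\sigma\in K_p\}$$
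is a $\delta_{j+1}$-cluster by Lemma~\ref{l:meet}. Lemma~\ref{l:count} then gives, for \emph{every} $p\in P_\sigma$,
$$\#P_\sigma\leq C_1\Lambda^J\eps^{-m}V_{j+1}(p)\leq C_2\,\theta\,\eps^{-m}\mu(K_p).$$
Hence $\sum_{p\in P_\sigma}1/\mu(K_p)\leq C_2\theta\eps^{-m}$. Integrating in $\sigma$, we obtain
$$\#F_j=\int_{(2R+1)\BB}\ \sum_{p\in P_\sigma}\frac1{\mu(K_p)}\,d\sigma\leq C_3\,\theta\,\eps^{-m}.$$
Thus $\#F\leq C_4\,\eps^{-m-m/J}$. Since $J$ is arbitrary, the proof is complete.
\end{proof}

\begin{example}
The bound $m$ is attained. If $g(\beta,s):=\max\{s,\|\beta\|^2/2\}$, then $\cT(\partial g)=\{(T,-\|T\|^2/2)\mid T\in\RR^m\}$.
\end{example}

\begin{remark}\label{r:ELR}
Let $M=\partial g$ with $g\in\Gamma_0(\RR^{m+1})$. If $(T,c)\in\cT(M)$, then the graph of $g^*$ contains a segment with direction $(-T,1,c)$. In this case Theorem~\ref{t:ELR} follows from \cite{ELR}, which even gives $\sigma$-finite $m$-dimensional measure. The idea of charging the directions of segments to the volume of small convex sets comes from there. The sets $K_p$ replace the caps of a convex body, which are not available without a potential.
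\end{remark}

\section{Paramonotone operators on $\HH$}\label{s:para}

We now transfer Theorem~\ref{t:ELR} to $\HH$ by perturbing all the data along one direction.

\begin{definition}
For $A:\HH\to2^{\HH}$ and $m\geq0$, let $\cN_m(A)$ be the set of $(u,a)\in\HH\times\HH^m$ for which there are $x_0\neq x_1$ with
\begin{equation}\label{e:N}
x_0-x_1\in Y_a\quad\text{and}\quad Ax_0\cap Ax_1\cap(u+Y_a^\perp)\neq\varnothing .
\end{equation}
For $m=0$ we read $Y_a=\HH$.
\end{definition}

\begin{lemma}\label{l:null}
If $A$ is maximally monotone, then $\cN_m(A)$ is negligible for every $m\geq0$.
\end{lemma}

\begin{proof}
For $e\in\SP$, let $\cN(e)$ be the set of $(u,a)$ for which \eqref{e:N} holds with $\scal{e}{x_0-x_1}\neq0$. For every orthonormal basis $(e_k)$ we have $\cN_m(A)=\bigcup_k\cN(e_k)$.

Write the common value in \eqref{e:N} as $u+L_a^*\beta$. For $R\in\NN$, impose in addition $\|x_0\|,\|x_1\|,\|\beta\|\leq R$ and $|\scal{e}{x_0-x_1}|\geq1/R$. The resulting subset of $\cN(e)$ is closed, by weak compactness and Fact~\ref{f:basic}. Thus $\cN(e)$ and $\cN_m(A)$ are $F_\sigma$ sets.

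Fix $(u,a)$ and $e$, and define an operator on $\RR^m\times\RR$ by
$$M(\beta,s):=\big\{(L_ax,\scal{e}{x})\ \big|\ x\in A^{-1}(u+L_a^*\beta+se)\big\}.$$
It is monotone and has convex values. Suppose that $(u+ce,a_1+T_1e,\ldots,a_m+T_me)\in\cN(e)$. Then there are $\beta$ and
$$x_0,x_1\in A^{-1}\big(u+L_a^*\beta+(c+\scal{T}{\beta})e\big)$$
with $\scal{e}{x_0-x_1}\neq0$ and $L_a(x_0-x_1)=-\scal{e}{x_0-x_1}T$. This says that $(T,c)\in\cT(M)$. By Theorem~\ref{t:ELR}, such pairs $(T,c)$ form a Lebesgue null set.

Let $\gamma$ be a nondegenerate centered Gaussian measure, and let $(e_k)$ be an orthonormal eigenbasis of its covariance operator. Under $\gamma^{\otimes(m+1)}$, the $e_k$-coordinates of $u,a_1,\ldots,a_m$ have a joint density on $\RR^{m+1}$ and are independent of the other coordinates. Fubini's theorem shows that each $\cN(e_k)$ is null.
\end{proof}

\begin{theorem}\label{t:para}
Let $A$ be paramonotone and maximally monotone, and let $m\in\NN$. Then for almost every $(u,a)\in\HH\times\HH^m$, problem \eqref{e:VI} with $Y=Y_a$ has at most one solution for every $b\in\HH$.
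\end{theorem}

\begin{proof}
Suppose that $x_0\neq x_1$ solve \eqref{e:VI} for the same $b$, with $v_i\in Ax_i\cap(u+Y_a^\perp)$. Then $x_0-x_1\in Y_a$ and $v_0-v_1\in Y_a^\perp$, so $\scal{x_0-x_1}{v_0-v_1}=0$. Paramonotonicity gives $v_0\in Ax_1$, whence $(u,a)\in\cN_m(A)$. Apply Lemma~\ref{l:null}.
\end{proof}

Paramonotonicity cannot be omitted.

\begin{example}
Let $A$ be the rotation of $\RR^2$ by a right angle. For every $u$ and every $h\neq0$, the set $\{x\mid\scal{Ax-u}{h}=0\}$ is a line parallel to $h$. With $Y=\RR h$ and $b$ on this line, every point of $b+Y$ solves \eqref{e:VI}.
\end{example}

\section{Convex functions with finitely many constraints}\label{s:finite}

Theorem~\ref{t:para} with $A=\partial f$ sees only the minimizers that have a Lagrange multiplier. Minimizers outside $\dom\partial f$ need a separate argument, just as they account for the gap between strict and almost strict convexity in \cite[Section 3]{BLW}.

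\begin{lemma}\label{l:cone}
Let $C\subseteq\HH$ be nonempty, closed, and convex, and let $m\in\NN$. For almost every $a\in\HH^m$, there are no $\beta\in\RR^m\setminus\{0\}$ and $x_0\neq x_1$ such that
$$x_0-x_1\in Y_a\quad\text{and}\quad L_a^*\beta\in N_C(x_0)\cap N_C(x_1).$$
\end{lemma}

\begin{proof}
Suppose that such $\beta,x_0,x_1$ exist. The values of $N_C$ are cones, so we may assume that $\beta_i=\pm1$ for some $i$. Then $(\pm a_i,(a_j)_{j\neq i})\in\cN_{m-1}(N_C)$. By Lemma~\ref{l:null}, $a$ lies in a union of $2m$ negligible sets.
\end{proof}

\begin{theorem}\label{t:finite}
Let $f\in\CVF$ and $m\in\NN$. Then for almost every $(u,a)\in\HH\times\HH^m$, problem \eqref{e:P} with $Y=Y_a$ has at most one solution for every $b\in\HH$.
\end{theorem}

\begin{proof}
Let $C$ be the closure of $\dom f$. Take $(u,a)\notin\cN_m(\partial f)$ such that $a$ satisfies the conclusion of Lemma~\ref{l:cone}. Suppose that $x_0\neq x_1$ solve \eqref{e:P}, and put $y:=L_ax_0=L_ax_1$. The value function
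$$\varphi:y'\mapsto\inf\{f(x)-\scal{u}{x}\mid L_ax=y'\}$$
is convex on $\RR^m$ and finite at $y$, and $\dom\varphi=L_a(\dom f)$.

\emph{Case 1: $y\in\inte\dom\varphi$.} Then $\varphi$ is proper and has a subgradient $\beta$ at $y$. For all $x\in\HH$ and $i=0,1$,
$$f(x)-\scal{u}{x}\geq\varphi(L_ax)\geq f(x_i)-\scal{u}{x_i}+\scal{\beta}{L_a(x-x_i)}.$$
Thus $u+L_a^*\beta\in\partial f(x_0)\cap\partial f(x_1)$, contrary to $(u,a)\notin\cN_m(\partial f)$.

\emph{Case 2: $y\notin\inte\dom\varphi$.} There is $\beta\neq0$ with $\scal{\beta}{L_ax-y}\leq0$ for all $x\in\dom f$. Thus $L_a^*\beta\in N_C(x_0)\cap N_C(x_1)$, contrary to the choice of $a$.
\end{proof}

\section{Convex functions with infinitely many constraints}\label{s:infinite}

In this section $\HH$ is infinite-dimensional. Its main result produces large subdifferentials on every infinite-dimensional affine subspace, in prescribed normal directions.

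\begin{theorem}\label{t:kinks}
Let $\nu_0$ be an equivalent norm on $\HH$ and let $\eps>0$. Then there are a norm $\nu$ with $\nu_0\leq\nu\leq(1+\eps)\nu_0$ and a number $\eta>0$ with the following property. For every infinite-dimensional closed affine subspace $E$ and every sequence $(h_i)$ in $\BB\cap E^\perp$ with $\|h_i\|\to0$, there are $v\in E\setminus\{0\}$ and $x\in\HH$ such that
$$(\forall i\in\NN)\quad x\pm\eta h_i\in\partial\nu(v).$$
\end{theorem}

We use two known results. The first comes from the solution of the distortion problem.

\begin{fact}[Odell--Schlumprecht \cite{OS}; see also {\cite[Chapter 13]{BL}}]\label{f:OS}
There are $\delta\in\left]0,1\right]$ and sets $C_j\subseteq\SP$, $j\in\NN$, such that each $C_j$ meets every infinite-dimensional closed subspace of $\HH$, and
$$\scal{y}{y'}\leq1-\delta\quad\text{whenever } y\in C_j,\ y'\in C_k,\ j\neq k.$$
\end{fact}

The sets constructed in \cite{OS} are almost orthogonal to each other, and each is at distance zero from every infinite-dimensional subspace. Small neighborhoods of them in $\SP$ have the properties stated here.

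\begin{fact}[Lasry--Lions \cite{LL}]\label{f:LL}
For every $\alpha>0$ there is $K>0$ such that every bounded $1$-Lipschitz function on $\HH$ is within uniform distance $\alpha$ of a $1$-Lipschitz, Fr\'echet differentiable function whose gradient is $K$-Lipschitz.
\end{fact}

The sets $C_j$ can be reached from the origin along any infinite-dimensional subspace. We need separated sets that can be reached in this way from every point.

\begin{lemma}\label{l:U}
There are nonempty sets $U_j\subseteq\HH$, $j\in\NN$, such that the following hold:
\begin{enumerate}
\item\label{i:sep} $\dist(U_j,U_k)\geq\delta$ for $j\neq k$.
\item\label{i:reach} For every $v\in\HH$, $j\in\NN$, $\alpha>0$, and every infinite-dimensional closed subspace $F$, there is $y\in F\cap\SP$ with $\dist(v+y,U_j)\leq\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_n$ be the span of the first $n$ vectors of an orthonormal basis, and define
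$$U_j:=\bigcup_{n\in\NN}\big(H_n+(C_j\cap H_n^\perp)\big).$$

\ref{i:sep}: Let $w\in H_n$, $y\in C_j\cap H_n^\perp$, $w'\in H_{n'}$, and $y'\in C_k\cap H_{n'}^\perp$. By symmetry, assume that $n\leq n'$. Then $y'$ is orthogonal to $w$ and $w'$, so
$$\|(w'+y')-(w+y)\|\geq\scal{w'+y'-w-y}{y'}=1-\scal{y}{y'}\geq\delta.$$

\ref{i:reach}: Choose $n$ with $\dist(v,H_n)\leq\alpha$. The subspace $F\cap H_n^\perp$ is infinite-dimensional, so it contains some $y\in C_j$.
\end{proof}

In the next lemma, the position of a point at each scale encodes one term of a series. Coding of this kind is familiar from infinite-dimensional counterexamples to Sard's theorem \cite{bates,kupka}. Lemma~\ref{l:U} makes it work inside all infinite-dimensional subspaces at once.

\begin{lemma}\label{l:universal}
There are $\Gamma>0$ and Fr\'echet differentiable functions $\Phi_i$, $i\in\NN$, on the open ball $\{v\mid\|v\|<2\}$ such that the following hold:
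\begin{enumerate}
\item\label{i:bounds} $|\Phi_i|\leq\Gamma$, $\|\nabla\Phi_i\|\leq\Gamma$, and $\nabla\Phi_i$ is $\Gamma$-Lipschitz.
\item\label{i:jets} For every infinite-dimensional closed affine subspace $E$ and every sequence $(h_i)$ in $\BB$ with $\|h_i\|\to0$, there is $v\in\SP$, a positive multiple of a point of $E$, such that
$$(\forall i\in\NN)\quad\Phi_i(v)=\scal{h_i}{v}\quad\text{and}\quad\nabla\Phi_i(v)=h_i .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Fact~\ref{f:LL} with $\alpha=\delta/30$ to $\min\{\dist(\cdot,U_j),1\}$. Compose the result with a fixed smooth function $\RR\to[0,1]$ that equals $1$ on $\left]-\infty,\delta/5\right]$ and $0$ on $\left[\delta/4,+\infty\right[$. This gives functions $\chi_j:\HH\to[0,1]$ such that
$$\chi_j(v)=1\ \text{ if }\dist(v,U_j)\leq\delta/6,\qquad \chi_j(v)=0\ \text{ if }\dist(v,U_j)\geq\delta/3 .$$
Their gradients are bounded and Lipschitz, uniformly in $j$. By Lemma~\ref{l:U}\ref{i:sep}, their supports are at mutual distance at least $\delta/3$.

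Put $\rho:=\delta/100$, $r_n:=\rho^n$, and $\eps_n:=\rho^{3(n-1)}$. The space $c_0(\HH)$ of norm-null sequences in $\HH$, with the supremum norm, is separable. For each $n$, choose a dense sequence $(\mathbf h_{n,j})_{j\in\NN}$ in its closed ball of radius $\eps_n$, and write $\mathbf h_{n,j}=(h_{n,j,i})_{i\in\NN}$. Define
$$\Phi_i:=\sum_{n\in\NN}\Phi_{i,n},\qquad \Phi_{i,n}(v):=\sum_{j\in\NN}\chi_j(v/r_n)\scal{h_{n,j,i}}{v}.$$

\ref{i:bounds}: Near any point, at most one term in the sum over $j$ is nonzero. Hence, on the convex set $\{\|v\|<2\}$, the function $\Phi_{i,n}$, its gradient, and the Lipschitz constant of its gradient are bounded by $C\eps_n/r_n^2=C\rho^{n-3}$, where $C$ is independent of $i$ and $n$. These bounds are summable. This proves \ref{i:bounds}, and it shows that the series may be differentiated termwise.

\ref{i:jets}: Put $\mathbf h:=(h_i)$, which has norm at most $\eps_1=1$. By density, we can choose $j_1,j_2,\ldots$ successively so that $\|\mathbf h-\sum_{k\leq n}\mathbf h_{k,j_k}\|\leq\eps_{n+1}$ for all $n$. Thus
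\begin{equation}\label{e:series}
(\forall i\in\NN)\quad h_i=\sum_{n\in\NN}h_{n,j_n,i}.
\end{equation}

Write $E=w+F$, where $w\neq0$ and $F$ is a closed subspace, and put $v_0:=w/\|w\|$. Given $v_{n-1}\in\SP$, apply Lemma~\ref{l:U}\ref{i:reach} to the point $\sqrt{1-r_n^2}\,v_{n-1}/r_n$ and the subspace $F\cap\{v_{n-1}\}^\perp$. We obtain a unit vector $y_n$ in this subspace such that
$$v_n:=\sqrt{1-r_n^2}\,v_{n-1}+r_ny_n\quad\text{satisfies}\quad\dist(v_n/r_n,U_{j_n})\leq\delta/20 .$$
Then $v_n\in\SP$ and $\|v_n-v_{n-1}\|\leq2r_n$, so $(v_n)$ converges to some $v\in\SP$. We have $v\in\lambda v_0+F$, where $\lambda:=\prod_n\sqrt{1-r_n^2}>0$. Therefore $v$ is a positive multiple of a point of $E$.

Moreover, $\|v-v_n\|\leq2r_n\rho/(1-\rho)\leq2\delta r_n/99$, so that
$$(\forall n\in\NN)\quad\dist(v/r_n,U_{j_n})\leq\frac{\delta}{20}+\frac{2\delta}{99}<\frac{\delta}{6}.$$
Hence $\Phi_{i,n}=\scal{h_{n,j_n,i}}{\cdot}$ on a neighborhood of $v$ that depends on $n$. Summing the values and the gradients at $v$ and using \eqref{e:series} gives \ref{i:jets}.
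\end{proof}

It remains to turn the zeros of the functions $\Phi_i$ into points of nondifferentiability of a norm. This step adapts a standard device; compare \cite{zajicek79}.

\begin{proof}[Proof of Theorem~\ref{t:kinks}]
Define positively homogeneous functions by
$$s_i^\pm(v):=\|v\|\big(3\Gamma\pm\Phi_i(v/\|v\|)\big),\qquad s_i^\pm(0):=0 .$$
They are convex. It suffices to check this on a plane through the origin. In polar coordinates there, $s_i^\pm=r\,\psi(\vartheta)$ with $\psi=3\Gamma\pm\Phi_i\circ\omega$, where $\omega$ parametrizes the unit circle by arc length. By Lemma~\ref{l:universal}\ref{i:bounds}, $\psi\geq2\Gamma$ and $\psi'$ is $2\Gamma$-Lipschitz. Thus $\psi+\psi''\geq0$ almost everywhere, which is the condition for $r\psi(\vartheta)$ to be convex.

Let $s$ be the supremum of all the functions $s_i^+$ and $s_i^-$. It is sublinear, and $0\leq s\leq4\Gamma\|\cdot\|$. For small $\eta>0$, the formula
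$$\nu(v):=\nu_0(v)+\eta\,s(v)+\eta\,s(-v)$$
defines a norm with $\nu_0\leq\nu\leq(1+\eps)\nu_0$.

Given $E$ and $(h_i)$, take $v\in\SP$ from Lemma~\ref{l:universal}\ref{i:jets}. Since $h_i\in E^\perp$, we have $\Phi_i(v)=\scal{h_i}{v}=0$. It follows that
$$s_i^\pm(v)=3\Gamma=s(v)\quad\text{and}\quad\nabla s_i^\pm(v)=3\Gamma v\pm h_i .$$
Hence $3\Gamma v\pm h_i\in\partial s(v)$ for all $i$. Let $x'$ be a subgradient at $v$ of the continuous convex function $\nu_0+\eta\,s(-\,\cdot)$, and put $x:=x'+3\eta\Gamma v$. Then $x\pm\eta h_i\in\partial\nu(v)$ for all $i$. Finally, $\partial\nu$ is constant on the open ray through $v$, and this ray meets $E$.
\end{proof}

\begin{theorem}\label{t:infinite}
There is a supercoercive convex function $f:\HH\to\RR$ with $1$-Lipschitz gradient that has the following property. For every $u\in\HH$ and every closed subspace $Y$ of infinite codimension, there is $b\in\HH$ such that the affine hull of the solution set of \eqref{e:P} is dense in $b+Y$.
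\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:kinks} in the Hilbert space $\HH\times\RR$, and set
$$g(v):=\nu(v,1)+\tfrac12\|v\|^2,\qquad f:=g^*.$$
Since $g$ is $1$-strongly convex, $f$ is finite and has a $1$-Lipschitz gradient. Since $g$ is bounded on bounded sets, $f$ is supercoercive; see \cite[Chapters 14 and 18]{BC}.

Given $u$ and $Y$, choose a norm-null sequence $(h_i)$ in $Y$ whose span is dense in $Y$, with $\|h_i\|\leq1/(1+\|u\|)$. The vectors $(h_i,-\scal{h_i}{u})$ lie in the unit ball and are orthogonal to $E:=(u+Y^\perp)\times\{1\}$. Theorem~\ref{t:kinks} gives $v\in u+Y^\perp$ and, on taking first components, a point $x$ such that $x\pm\eta h_i\in\partial[\nu(\cdot,1)](v)$ for all $i$. With $b:=x+v$, we get $b\pm\eta h_i\in\partial g(v)$. Equivalently,
$$\nabla f(b\pm\eta h_i)=v\in u+Y^\perp.$$
Thus all the points $b\pm\eta h_i$ solve \eqref{e:P}.
\end{proof}

Taking $Y$ to be a line shows how far this function is from being almost strictly convex.

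\begin{corollary}
For the function $f$ of Theorem~\ref{t:infinite}, every $h\in\SP$, and every $\lambda\in\RR$, there is a nondegenerate segment with direction $h$ on which $f$ is affine with slope $\lambda$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:infinite} with $Y=\RR h$ and $u=\lambda h$.
\end{proof}

\section{Duality}\label{s:duality}

For norms, our results concern best approximation and, dually, the uniqueness of Hahn--Banach extensions. No tilt is needed here, and the positive result extends beyond Hilbert space.

\begin{theorem}\label{t:cheb:yes}
Let $Z$ be a Banach space, let $S:\HH\to Z$ be a bounded linear operator with dense range, and let $m\in\NN$. Then for almost every $a\in\HH^m$, the subspace
$$Y:=\{x\in Z^*\mid x(Sa_1)=\cdots=x(Sa_m)=0\}$$
is Chebyshev in $Z^*$. In particular, the following hold:
\begin{enumerate}
\item\label{i:cheb:H} For every equivalent norm on $\HH$, the subspace $Y_a$ is Chebyshev for almost every $a\in\HH^m$.
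\item\label{i:cheb:Z} The dual of an infinite-dimensional separable Banach space has weak$^*$ closed Chebyshev subspaces of every finite codimension. This includes all infinite-dimensional separable reflexive spaces.
\end{enumerate}
\end{theorem}

\begin{proof}
The adjoint $S^*:Z^*\to\HH$ is injective and weak$^*$-to-weak continuous. The image $C$ of the unit ball of $Z^*$ is therefore closed and convex. Let $a$ satisfy the conclusion of Lemma~\ref{l:cone} for $C$.

Nearest points in $Y$ exist because $Y$ is weak$^*$ closed. Suppose that some point has two of them. After translating and scaling, there are unit vectors $x_0\neq x_1$ in $Z^*$ with $x_0-x_1\in Y$ and $\dist(x_0,Y)=1$. The annihilator of $Y$ in $Z^{**}$ is the span of $Sa_1,\ldots,Sa_m$. By the Hahn--Banach theorem, there is $z=SL_a^*\beta$ with $\|z\|=x_0(z)=x_1(z)=1$. Then $\beta\neq0$, $S^*x_0-S^*x_1\in Y_a\setminus\{0\}$, and $L_a^*\beta\in N_C(S^*x_0)\cap N_C(S^*x_1)$. This contradicts the choice of $a$.

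\ref{i:cheb:H}: Let $Z$ be $\HH$ with the dual norm, and let $S$ be the identity.

\ref{i:cheb:Z}: Such a space $Z$ is the closure of the range of an injective bounded operator on $\ell^2$. The linearly independent $m$-tuples form a nonempty open set, which is not negligible.
\end{proof}

\begin{remark}
By \ref{i:cheb:H}, for every equivalent norm $\tn{\cdot}$ and almost every $a$, the function $x\mapsto\|L_ax-y\|^2+\lambda\tn{x}$ has exactly one minimizer for all $y\in\RR^m$ and all $\lambda>0$. Indeed, all minimizers have the same image under $L_a$, and each has least norm in its fiber. For the $\ell^1$ norm on $\RR^n$, this is the uniqueness of the lasso for a random design \cite{tibshirani}.
\end{remark}

\begin{theorem}\label{t:cheb:no}
Let $\HH$ be infinite-dimensional, let $\tn{\cdot}_0$ be an equivalent norm, and let $\eps>0$. Then there is a norm $\tn{\cdot}$ with $\tn{\cdot}\leq\tn{\cdot}_0\leq(1+\eps)\tn{\cdot}$ such that the following hold:
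\begin{enumerate}
\item\label{i:seg} For some $\eta>0$, the unit sphere of $\tn{\cdot}$ contains a segment of Hilbert length $2\eta$ in every direction.
\item\label{i:near} For every closed subspace $Y$ of infinite codimension, some point has a set of nearest points in $Y$ whose affine hull is dense in $Y$. In particular, $Y$ is not Chebyshev unless $Y=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:kinks} to the dual norm $\nu_0$ of $\tn{\cdot}_0$, and let $\tn{\cdot}$ be the dual norm of $\nu$. For $v\neq0$, the convex set $\partial\nu(v)$ consists of the points $x$ with $\tn{x}=1$ and $\scal{x}{v}=\nu(v)$.

\ref{i:seg}: Given $h\in\SP$, take $E=\{h\}^\perp$ and the sequence $(h,0,0,\ldots)$.

\ref{i:near}: Take $E=Y^\perp$ and a norm-null sequence $(h_i)$ in $\BB\cap Y$ whose span is dense in $Y$. We obtain $v\in Y^\perp\setminus\{0\}$ and $x$ with $x\pm\eta h_i\in\partial\nu(v)$, hence $x\in\partial\nu(v)$. For every $y\in Y$,
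$$\tn{x-y}\geq\frac{\scal{x-y}{v}}{\nu(v)}=1=\tn{x\pm\eta h_i}.$$
Thus all the points $\pm\eta h_i$ are nearest to $x$ in $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
``\ref{i:fin}$\Rightarrow$\ref{i:op}, \ref{i:fun}, \ref{i:norm}'': Apply Theorems~\ref{t:para}, \ref{t:finite}, and \ref{t:cheb:yes}, respectively. Since negligible sets are meagre, the vectors $a_1,\ldots,a_m$ can be chosen linearly independent.

``\ref{i:op}$\Rightarrow$\ref{i:fin}'' and ``\ref{i:fun}$\Rightarrow$\ref{i:fin}'': If $m=\infty$, then the function $f$ of Theorem~\ref{t:infinite} violates \ref{i:fun}. For $A=\nabla f$, problems \eqref{e:P} and \eqref{e:VI} have the same solutions, so $A$ violates \ref{i:op}.

``\ref{i:norm}$\Rightarrow$\ref{i:fin}'': Apply Theorem~\ref{t:cheb:no}.
\end{proof}

A subspace $F$ of a normed space has \emph{property U} if every bounded linear functional on $F$ has a unique norm-preserving extension to the whole space.

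\begin{fact}[Phelps \cite{phelps}]\label{f:phelps}
A closed subspace has property U if and only if its annihilator is a Chebyshev subspace of the dual.
\end{fact}

\begin{corollary}
Every infinite-dimensional separable Banach space has subspaces of each finite dimension with property U. For every $\eps>0$, there is a space $(1+\eps)$-isomorphic to $\ell^2$ in which no proper infinite-dimensional closed subspace has property U.
\end{corollary}

\begin{proof}
Combine Fact~\ref{f:phelps} with Theorem~\ref{t:cheb:yes}\ref{i:cheb:Z} and Theorem~\ref{t:cheb:no}\ref{i:near}.
\end{proof}

\section{Perspectives and open problems}\label{s:open}

Fact~\ref{f:OS} is a deep result, and one may ask whether it is needed. For finite-dimensional $Y$ it is not.

\begin{remark}
If only affine subspaces $E$ of finite codimension are considered, then the proofs in Section~\ref{s:infinite} use only that each $C_j$ meets every closed subspace of finite codimension. Split an orthonormal basis into infinitely many infinite subsets, and let $C_j$ be the $1/10$-neighborhood in $\SP$ of the $j$th subset. These sets suffice. Hence Theorem~\ref{t:cheb:no}\ref{i:seg} and the absence of nonzero finite-dimensional Chebyshev subspaces do not depend on \cite{OS}.
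\end{remark}

The full Theorem~\ref{t:kinks}, on the other hand, contains a solution of the distortion problem.

\begin{theorem}
Let $\HH$ be infinite-dimensional. Let $\nu\leq2\|\cdot\|$ be an equivalent norm which, together with $\eta>0$, has the property in Theorem~\ref{t:kinks}. Then every infinite-dimensional closed subspace $X$ satisfies
$$\sup_{X\cap\SP}\nu-\inf_{X\cap\SP}\nu\geq\eta^2/4 .$$
Consequently, $\nu$ is a distortion of the Hilbert norm.
\end{theorem}

\begin{proof}
Denote the supremum by $\beta$ and the infimum by $\alpha$. Take $h\in X\cap\SP$ and $E=X\cap\{h\}^\perp$. There are $v\in E\cap\SP$ and $x$ with $x\pm\eta h\in\partial\nu(v)$. For $t>0$, the subgradient inequality and $\beta\leq2$ give
$$2\alpha+2\eta t\leq\nu(v+th)+\nu(v-th)\leq2\beta\sqrt{1+t^2}\leq2\beta+2t^2 .$$
Take $t=\eta/2$.
\end{proof}

Theorem~\ref{t:cheb:yes} holds in every separable reflexive space. Our construction in the opposite direction uses both the distortion and the smoothness of Hilbert space, and we do not know how far it extends.

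\begin{openprob}
Does every infinite-dimensional separable reflexive space have an equivalent norm whose nonzero Chebyshev subspaces all have finite codimension?
\end{openprob}

\end{document}
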